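# LIMITS OF VARIABLE METRIC METHODS BASED ON FILTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the global behaviour of the Mitter–Toldalagi variable metric method, which estimates the Hessian by a set-membership filter. With its secant correction taken in the Frobenius norm, the method can converge to a non-minimizer of a strictly convex quadratic in two variables, from an inaccurate positive definite initial matrix.

We then apply the corrections to the Hessian estimate instead of its inverse, and give the filter memory $1+h\ell$ after a path of length $\ell$. The original filter has $h=0$. On functions that are bounded below and have a bounded Lipschitz Hessian, the resulting trust region method always finds arbitrarily small gradients if and only if $h\ge1/2$. For every $h$, it can need $\exp(c\varepsilon^{-3/2})$ steps to reach gradient norm $\varepsilon$, even in the plane and from the exact Hessian.

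## 1. INTRODUCTION

Our purpose is to determine whether a variable metric method built on a set-membership filter can be made globally convergent, and at what cost.

MITTER and TOLDALAGI [7], following THOMAS [11], treat the Hessian as the state of a linear system with bounded disturbances and enclose it in an ellipsoid. They announce a bound on the estimation error (their Lemma 5.2) and a local convergence theorem (their Theorem 5.3). Their complete algorithm symmetrizes the inverse estimate, corrects it to satisfy the secant equation, and takes a dog-leg step. They leave its convergence open. For the algorithms and the function class specified in Section 2, we prove three things.

* The complete algorithm can fail on a strictly convex quadratic (Theorem 5.1).
* Correcting the estimate itself, instead of its inverse, does not suffice. Global convergence is then restored exactly when the memory $1+h\ell$ has $h\ge1/2$ (Theorem 6.2).
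* No value of $h$ gives this second method polynomial complexity (Theorem 6.2). Steepest descent needs only $O(\varepsilon^{-2})$ steps on the same class.

The examples lie outside the hypotheses of the local theorem of [7] and do not contradict it. Each is a single orbit, and we make no claim about its stability.

The nearest earlier work concerns trust region methods with unbounded model Hessians $B_k$. POWELL [8, 9] proved convergence when $\|B_k\|$ grows at most linearly, and TOINT [12] when $\sum_k1/(1+\max_{j\le k}\|B_j\|)=\infty$. DIOUANE, HABIBOULLAH and ORBAN [3] showed that linear growth permits complexity $\exp(c\varepsilon^{-2})$, using matrices prescribed for the purpose. In our examples the matrices are computed from gradients by the filter, and are positive definite solutions of the secant equation. We know of no earlier exponential lower bound of this kind.

Our positive result uses the Powell–Toint argument. The device of constructing the iterates first and interpolating afterwards is familiar from the BFGS counterexamples of DAI [2] and MASCARENHAS [6]; see [5] for the failure of DFP. The mechanism of Section 6 is known in adaptive control as covariance windup [4]. Here the minimization algorithm must itself generate the steps that cause it.

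## 2. THE FILTER AND THE TWO ALGORITHMS

Write $g=\nabla f$ and $G=D^2f$. A prime denotes transposition, $|\cdot|$ the Euclidean norm and $\|\cdot\|$ the operator norm. Let $\mathcal F$ be the class of $C^2$ functions on $\mathbb R^n$, with a starting point $x_0$, such that

$$\|G(x)\|\le1,\qquad \|G(x)-G(y)\|\le|x-y|,\qquad f(x_0)-\inf f\le1 .$$

Let $x_{k+1}=x_k+s_k$, $g_k=g(x_k)$, $z_k=g_{k+1}-g_k$, $r_k=|s_k|$ and $\ell_k=\sum_{j<k}r_j$. Fix $\sigma>0$ and $h\ge0$, and put

$$M_k=1+h\ell_k,\qquad \beta_k=r_k/M_k,\qquad w_k=r_kM_k,\qquad A_k=P_k+\tfrac12w_kI .$$

Starting from $P_0=\sigma^2I$ and a symmetric $\hat G_0$, the filter is

$$P_{k+1}=(1+\beta_k)\Big\{P_k+w_kI-\frac{A_ks_ks_k'A_k}{s_k'A_ks_k}\Big\},\tag{2.1}$$

$$\hat G_{k+1}=\hat G_k+\omega_k\frac{(z_k-\hat G_ks_k)s_k'A_k}{s_k'A_ks_k},\tag{2.2}$$

where

$$\omega_k=1\qquad\text{or}\qquad\omega_k=\frac{s_k'A_ks_k}{s_k'(P_k+\frac13w_kI)s_k}.\tag{2.3}$$

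For $h=0$, equation (2.1) is (2.20) of [7] with $L=1$. The two choices in (2.3) give the two gains printed there, (2.21) and (5.4). All our results hold for both, and $1\le\omega_k\le3/2$.

The number $\beta_k$ is the free parameter of ellipsoidal bounding, as in BERTSEKAS and RHODES [1]. Old data are discounted over a distance $M_k$, which we call the memory.

Set $B_0=\hat G_0$. For $k\ge1$ we consider two model Hessians.

* **Inverse form.** $B_k^{-1}$ is the symmetric solution of $Xz_{k-1}=s_{k-1}$ nearest to the symmetric part of $\hat G_k^{-1}$.
* **Direct form.** $B_k$ is the symmetric solution of $Xs_{k-1}=z_{k-1}$ nearest to the symmetric part of $\hat G_k$.

The inverse form with $h=0$ is steps (i)–(iii) of [7, Section 5]. The norm is not specified there, and we use the Frobenius norm. Let $\Pi$ be the orthogonal projector onto $a^\perp$. Symmetric solutions of $Xa=b$ differ by matrices $\Pi Y\Pi$, so the one nearest to a symmetric $S$ is characterized by

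$$\Pi X\Pi=\Pi S\Pi .\tag{2.4}$$

Steps come from the usual trust region rule, with initial radius $\Delta_0$ and maximal radius $\bar\Delta$. A trial step has $|s|\le\Delta$ and

$$\operatorname{pred}(s):=-g_k's-\tfrac12s'B_ks\ \ge\ \tfrac12|g_k|\min\{\Delta,\ |g_k|/\|B_k\|\}.\tag{2.5}$$

It equals the *full step* $-B_k^{-1}g_k$ whenever $B_k$ is positive definite and that step fits. The dog-leg, with the Cauchy point as fallback, has these properties.

If $f$ decreases by at least $\operatorname{pred}(s)/10$, the step is accepted and the next radius lies in $[\Delta,\bar\Delta]$. Otherwise $\Delta$ is halved and nothing else changes. The index $k$ counts accepted steps.

Multiplying $f$ and $\hat G_0$ by the same positive constant changes neither the full steps nor their acceptance. Constants below may depend on $\sigma,h,\Delta_0,\bar\Delta$.

## 3. BOUNDS ON THE ESTIMATION ERROR

**Proposition 1.** *If $f\in\mathcal F$ and $\|\hat G_0-G(x_0)\|\le\sigma$, then $E_k=\hat G_k-G(x_k)$ satisfies $E_k'E_k\preceq P_k$ for all $k$.*

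*Proof.* This is the ellipsoidal estimate of [1, 7], which we verify for our parameters by induction. Drop the index $k$. Let $U(t)=\frac{d}{dt}G(x+ts)$, so that $\|U(t)\|\le r$ almost everywhere. For a vector $v$ put $c=\omega s'Av/s'As$. Then

$$E_{k+1}v=E(v-cs)-\int_0^1U(t)\big(v-(1-t)cs\big)\,dt .$$

Use $(a+b)^2\le(1+\beta)(a^2+b^2/\beta)$ and $r^2/\beta=w$ to obtain

$$|E_{k+1}v|^2\le(1+\beta)\big\{v'(P+wI)v-2c\,s'Av+c^2s'(P+\tfrac13wI)s\big\}.$$

By (2.3) the last term is at most $c\,s'Av$. Also $c\,s'Av\ge(s'Av)^2/s'As$. Hence the right side is at most $v'P_{k+1}v$. □

**Proposition 2.** *Assume the hypotheses of Proposition 1, and let $0<\varepsilon\le1$. The direct form reaches $|g_k|\le\varepsilon$ within $\exp(C\varepsilon^{-2})$ steps if $h>1/2$, and within $\exp(C\varepsilon^{-4})$ steps if $h=1/2$.*

*Proof.* Let $\gamma=\max\{1,1/h\}\le2$. Bernoulli's inequality gives $1+\beta_k\le(M_{k+1}/M_k)^\gamma$. Thus

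$$\|P_k\|\le M_k^\gamma\Big(\sigma^2+\sum_{j<k}r_jM_j^{1-\gamma}\Big).$$

Since $r_j\le\bar\Delta$, comparison with an integral bounds this by $CM_k^2$ if $\gamma<2$, and by $CM_k^2(1+\log M_k)$ if $\gamma=2$.

The mean Hessian along $s_{k-1}$ solves the secant equation. So (2.4) and Proposition 1 give $\|B_k\|\le3+\|P_k\|^{1/2}$. Therefore $1+\|B_k\|\le R_k$, where $R_k=C(k+1)$ in the first case and $R_k=C(k+1)\sqrt{\log(k+2)}$ in the second.

Suppose that $|g_j|>\varepsilon$ for $j\le k$. The model error is at most $R_k\Delta^2/2$, so by (2.5) every trial with $\Delta\le\varepsilon/(2R_k)$ is accepted. The radius at step $k$ is therefore at least $\min\{\Delta_0,\varepsilon/(4R_k)\}$, and this step decreases $f$ by at least $c\varepsilon^2/R_k$. The decreases sum to at most $1$, which gives both bounds. □

## 4. SOLUTION OF THE FILTER EQUATIONS IN THE PLANE

Let $n=2$. Write $s_k=\xi_ke_k$, where $|e_k|=1$ and $\xi_k$ may have either sign. Call the positively oriented orthonormal pair $(e_k,e_k^\perp)$ *frame $k$*. Let $\varphi_k$ be the angle from $e_{k-1}$ to $e_k$, with $e_{-1}=e_0$.

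**Proposition 3.** *In frame $k-1$ we have $P_k=\operatorname{diag}(p_k,\pi_k)$, with $p_0=\pi_0=\sigma^2$. Put*

$$\bar p_k=p_k+\tfrac12w_k,\qquad\bar\pi_k=\pi_k+\tfrac12w_k,\qquad d_k=\bar p_k\cos^2\varphi_k+\bar\pi_k\sin^2\varphi_k .$$

*Then*

$$p_{k+1}=\tfrac12(1+\beta_k)w_k,\qquad\pi_{k+1}=(1+\beta_k)\big(\tfrac12w_k+\bar p_k\bar\pi_k/d_k\big),\tag{4.1}$$

$$\hat G_{k+1}=\hat G_k+\omega_k\Big(\frac{z_k}{\xi_k}-\hat G_ke_k\Big)(e_k+t_ke_k^\perp)',\qquad t_k=\frac{(\bar\pi_k-\bar p_k)\sin\varphi_k\cos\varphi_k}{d_k}.\tag{4.2}$$

*Proof.* By induction, $A_ke_k=d_k(e_k+t_ke_k^\perp)$. The matrix $A_k-A_ke_ke_k'A_k/d_k$ annihilates $e_k$, and its other eigenvalue is $\det A_k/d_k$. Substitute these facts in (2.1) and (2.2). □

## 5. FAILURE OF THE INVERSE FORM

Let

$$G=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\qquad f(x)=\tfrac12x'Gx .$$

**Theorem 5.1.** *Let $\sigma>0$ and $h\ge0$. There are $x_0$ arbitrarily near the minimizer $0$, and symmetric $\hat G_0$ arbitrarily near $\begin{pmatrix}1&1\\1&2\end{pmatrix}$, for which the inverse form converges to a point other than $0$. Every $B_k$ is positive definite. Every step is full and achieves at least the predicted decrease.*

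*Proof.* Let $\rho$ be small, $\eta=\sqrt\rho$ and $|\zeta|\le\eta$. Take

$$\hat G_0=\begin{pmatrix}1+\eta&1+\zeta\\1+\zeta&2\end{pmatrix},\qquad s_0=\rho(1,0)',\qquad x_0=-G^{-1}\hat G_0s_0 .$$

We follow the full steps, with $\xi_k=r_k$, and choose $\zeta$ by nested intervals. The symbols $O$ and $o$ refer to $\rho\to0$, uniformly in $k$ and $\zeta$.

*The steps.* Normalize $e_k$ and $G^{-1}e_k^\perp$ to a $G$-orthonormal pair $\hat e_k,\hat n_k$. The secant equation gives

$$B_{k+1}^{-1}=\hat e_k\hat e_k'+\tau_k\hat n_k\hat n_k'$$

for some $\tau_k$, and $\tau_k=1$ corresponds to $G^{-1}$. Write $x_{k+1}=-b_k(a_k\hat e_k+\hat n_k)$. Then

$$s_{k+1}=b_k(a_k\hat e_k+\tau_k\hat n_k),\qquad x_{k+2}=-(1-\tau_k)b_k\hat n_k .$$

When $a_k,b_k>0$, the pair turns through the $G$-angle $\arctan(\tau_k/a_k)$. Hence

$$a_{k+1}=\tau_k/a_k,\qquad b_{k+1}=(1-\tau_k)b_k\big/\sqrt{1+a_{k+1}^2}.\tag{5.1}$$

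Initially $b_0=\rho(2+\zeta+\eta)$ and $a_0=\eta/(2+\zeta+\eta)$. If $a_{k+1}=O(1)$, then $r_{k+1}=O(b_ka_k)$, and $\varphi_{k+1}$ has the sign and the order of magnitude of $a_{k+1}$.

By (2.4), $\tau_k=T(e_k,\hat G_{k+1})$, where

$$T(e,\hat G)=1+\frac{(v'Gv)\;v'(\hat G^{-1}-G^{-1})v}{|v|^4},\qquad v=G^{-1}e^\perp .$$

Let $\hat G_*=\begin{pmatrix}1&1\\-1&2\end{pmatrix}$ and $e=(\cos\psi,\sin\psi)'$. To first order in $\psi$ we have $v=(1-2\psi,1-\psi)'$, $v'Gv=1-2\psi$ and $|v|^2=2-6\psi$. Moreover

$$v'(\hat G_*^{-1}-G^{-1})v=-\tfrac23(2v_1+v_2)(v_1+v_2).$$

At $\psi=0$ we also have $v'\hat G_*^{-1}=(1,0)$ and $\hat G_*^{-1}v=(\frac13,\frac23)'$. So at $\psi=0$, $\hat G=\hat G_*$,

$$T=0,\qquad dT=-\tfrac56\,d\psi-\tfrac1{12}\big(d\hat G_{11}+2\,d\hat G_{12}\big).\tag{5.2}$$

*The first step.* For $k\ge1$ put

$$u_k=\frac{r_{k-1}+r_k}{2\sigma^2},\qquad\lambda_k=\varphi_k/u_k .$$

Since $\omega_0=1+O(\rho)$, the matrix $\hat G_1$ is $\hat G_*$ with $\zeta$ added to its $(1,2)$ entry, up to $O(\rho)$. Thus $\tau_0=-\zeta/6+O(\rho)$, and $a_1=\mp\frac13+o(1)$ at $\zeta=\pm\eta$. So $\lambda_1$ is negative at one end of $[-\eta,\eta]$ and exceeds $4$ at the other.

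*Estimates while $\lambda_1,\dots,\lambda_k\in[1,4]$.* The following estimates are obtained together by induction on $j\le k$.

The numbers $a_j$, $\varphi_j$ and $u_j$ are comparable. We have $r_1=O(\rho\eta)$, and $r_j=O(\rho u_{j-1})$ for $j\ge2$. Hence $\sum u_j=O(\rho)$. By Proposition 3,

$$\bar p_j=\sigma^2u_j(1+o(1)),\qquad\pi_{j+1}/\pi_j=1+O(u_j),\qquad\pi_j=\sigma^2+o(1),\qquad t_j=\lambda_j+o(1).$$

Equation (2.3) gives $\omega_j-1\le w_j/(4\bar p_j)$, and therefore

$$(\omega_j-1)u_j\le(\tfrac12+o(1))\,u_{j+1}.\tag{5.3}$$

Let $\nu_j=(\hat G_j-G)e_j$, with first coordinate $N_j$. As long as $\hat G_j=\hat G_*+o(1)$, equation (4.2) yields

$$\nu_j=-(\omega_{j-1}-1)\cos\varphi_j\;\nu_{j-1}+(2\varphi_j,0)'+o(u_j).\tag{5.4}$$

For $j=1$ the first term is $O(u_1)$, and its first coordinate is $o(u_1)$. By (5.3), $\nu_j=O(u_j)$. Thus $\hat G_{j+1}-\hat G_j=O(u_j)$, which keeps $\hat G_{j+1}$ within $O(\eta)$ of $\hat G_*$.

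Since $\tau_{j-1}=a_{j-1}a_j=o(u_j)$, equations (4.2) and (5.2) give

$$\frac{\tau_j}{u_j}=-\frac56\lambda_j+\omega_j\frac{N_j}{u_j}\cdot\frac{1+2\lambda_j}{12}+o(1).\tag{5.5}$$

In particular $a_{j+1}=O(1)$, which closes the induction.

*Choice of $\zeta$.* For $j<k$ we also have $\tau_j=a_ja_{j+1}=o(u_j)$. So (5.5) implies

$$\omega_jN_j/u_j=10\lambda_j/(1+2\lambda_j)+o(1)\in(0,\tfrac92).$$

Together with (5.3) and (5.4), this shows that

$$2\lambda_k-\tfrac52\le N_k/u_k\le2\lambda_k+o(1),$$

and the same holds for $k=1$. Now apply (5.5) with $j=k$.

* If $\lambda_k=1$, then $\tau_k/u_k\le-\frac56+\frac34+o(1)<0$. Hence $\lambda_{k+1}<0$.
* If $\lambda_k=4$, then $\tau_k/u_k\ge-\frac{10}3+\frac{33}8-o(1)>\frac12$. Thus $\varphi_{k+1}$ exceeds a positive constant, while $u_{k+1}=O(\rho)$. Hence $\lambda_{k+1}>4$.

By continuity there are nested compact intervals $J_k$ such that $\lambda_1,\dots,\lambda_k\in[1,4]$ on $J_k$, and $\lambda_k$ takes the values $1$ and $4$ at its ends. Take $\zeta\in\bigcap J_k$.

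Then $0<\tau_k<1$ for all $k$, so every $B_k$ is positive definite. The series $\sum r_k$, $\sum a_k$ and $\sum\tau_k$ converge. Hence $x_k$ converges, and by (5.1) $b_k$ has a positive limit. The limit of $x_k$ is therefore not $0$.

Finally, all steps are shorter than $\Delta_0$. The actual and predicted decreases are $\frac12\rho^2(1+2\eta)$ and $\frac12\rho^2(1+\eta)$ for $s_0$. For $s_{k+1}$ they are $\frac12b_k^2(a_k^2+2\tau_k-\tau_k^2)$ and $\frac12b_k^2(a_k^2+\tau_k)$. Every full step is thus taken and accepted. □

If convexity is not required, the initial matrix can be exact. Add to $f$ the function $\frac12(x-x_0)'(\hat G_0-G)(x-x_0)$, cut off smoothly away from the other iterates, and rescale into $\mathcal F$.

## 6. LOWER BOUNDS FOR THE DIRECT FORM

We start from an orbit of the one-dimensional secant method whose steps $\bar\xi_i$, values $\bar b_i$ and slopes $\bar m_i$ have period five.

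| $i$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\bar\xi_i$ | 4 | −3 | 2 | 2 | 2 |
| $\bar b_i$ | −4 | 12 | −24 | −12 | −6 |
| $\bar m_i=(\bar b_{i+1}-\bar b_i)/\bar\xi_i$ | 4 | 12 | 6 | 3 | 1 |

One checks that $\bar\xi_{i+1}=-\bar b_{i+1}/\bar m_i$.

The algorithm will follow this orbit along an almost straight path, with gradients almost normal to the path. The normal variance $\pi_k$ then grows. Twice in each period the path turns slightly, and each turn makes the filter raise its estimate of the normal curvature.

Write, in frame $k-1$,

$$\hat G_k=\begin{pmatrix}y_k&v_k\\u_k&\theta_k\end{pmatrix}.$$

In frame $k$, write $g_k=b_k(\kappa_k,1)'$ and $z_k/\xi_k=(\mu_k,m_k)'$. These symbols are independent of those in Section 5.

**Lemma 6.1.** *Let $\delta>0$ be small, and then let $r>0$ be sufficiently small. Put*

$$\theta_0=\sigma\sqrt\delta,\qquad\kappa_0=\frac r{\delta\theta_0},\qquad\hat G_0=\begin{pmatrix}\kappa_0r&r\\r&\theta_0\end{pmatrix}.$$

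*There are vectors $g_k$ such that the direct form, given these as gradients and taking full steps, has every $B_k$ positive definite and satisfies*

$$\xi_k=r\bar\xi_k(1+O(\delta)),\qquad b_k=r^2\bar b_k(1+O(\delta)),\tag{6.1}$$

$$\varphi_k=O(\delta r/\theta_k),\qquad0<-g_k's_k=O\big(r^4/(\delta\theta_k)\big),\tag{6.2}$$

$$\theta_k\ge c\sqrt\delta\,\max\Big\{1+kr,\ \exp\Big(\tfrac12(1-C\delta)\sum_{j<k}\beta_j\Big)\Big\}.\tag{6.3}$$

*The constants do not depend on $\delta$, $r$ or $k$.*

*Proof.* *One step.* After step $k$ we choose numbers $q_k$ and $\kappa^+$, and set $g_{k+1}=q_kb_k(\kappa^+,1)'$ in frame $k$. Then

$$m_k=(q_k-1)b_k/\xi_k,\qquad\mu_k=\kappa^+m_k+(\kappa^+-\kappa_k)b_k/\xi_k .$$

By (2.4), $B_{k+1}=\begin{pmatrix}\mu_k&m_k\\m_k&\theta_{k+1}\end{pmatrix}$ in this frame. Put $Q=\kappa^+\theta_{k+1}-m_k$ and $\varphi=\varphi_{k+1}$. Solving $B_{k+1}s_{k+1}=-g_{k+1}$ and changing frame gives

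$$\begin{aligned}
\tan\varphi&=\frac{(\kappa^+-\kappa_k)b_k}{\xi_kQ},&\quad\xi_{k+1}\cos\varphi&=\frac{-q_kb_k}{m_k+\theta_{k+1}\tan\varphi},\\
\kappa_{k+1}&=\frac{\kappa^++\tan\varphi}{1-\kappa^+\tan\varphi},&b_{k+1}&=q_kb_k(\cos\varphi-\kappa^+\sin\varphi).
\end{aligned}\tag{6.4}$$

Also $\det B_{k+1}=Q\,(m_k+\theta_{k+1}\tan\varphi)$.

*The choices.* Take $g_0=-4r^2(\kappa_0,1)'$, so that $s_0=(4r,0)'$, and put $m_{-1}=r$. In the period beginning at $K=5j$, proceed as follows.

* At $k=K$, take $q_k=-3$ and $\kappa^+=(1-\delta)\kappa_K$.
* At $k=K+1$, take $q_k=-2$ and $\kappa^+=r/(\delta\theta_K)$.
* At the other three steps take $\kappa^+=\kappa_k$. Let $q_{K+2}=\frac12$, and determine the last two ratios by

$$q_{K+3}\,q_{K+4}\,b_{K+3}=-4r^2,\qquad(1-q_{K+3})(1-q_{K+4})\,b_{K+3}/\xi_{K+3}=-r .\tag{6.5}$$

The path turns only at $k=K+1$ and $k=K+2$.

*Induction hypotheses.* At the start of each period we require

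(a) $b_K=-4r^2$, $\xi_K=4r$, $\varphi_K=0$ and $|\delta\theta_K\kappa_K/r-1|\le\delta/2$;

(b) $X:=\delta\pi_K/\theta_K^2\in[1/\Lambda,\Lambda]$.

At every step we require

(c) $\sqrt{\pi_k}\ge\sigma+\ell_k/3$;

(d) $|y_k|\le\sqrt\delta\,r$, $|v_k|\le\theta_k$ and $|u_k-m_{k-1}|\le9r$.

All four hold initially.

The constant $\Lambda\ge2$ depends only on $\sigma$ and $h$, and is fixed before $\delta$. Constants in $O(\cdot)$ may depend on $\Lambda$, but those in $\asymp$ are absolute. The symbol $o(1)$ refers to $r\to0$ with $\delta$ fixed, uniformly in $k$.

Write $\theta=\theta_K$, $M=M_K$ and $\beta=r/M$. By (b) and (c),

$$\theta\ge c\sqrt\delta\,(1+\ell_K),\qquad\kappa_K=o(1).\tag{6.6}$$

Within a period, the estimates below are made in the order of the steps. The angle $\varphi_k$ determines $\theta_{k+1}=\theta(1+o(1))$ through (6.11), and this determines $\varphi_{k+1}$ through (6.4).

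*The path.* We have $\kappa^+\theta=(r/\delta)(1+O(\delta))$ and $m_k=O(r)$. So $Q=\kappa^+\theta(1+O(\delta))$, and

$$\theta\varphi_{k+1}=(1+O(\delta))\,(1-\kappa_k/\kappa^+)\,b_k/\xi_k,\qquad\kappa_{k+1}=\kappa^+(1+O(\delta^2)).$$

By (a), $\delta\theta\kappa_{K+1}/r\in[1-2\delta,\,1-\delta/3]$. Since $-b_k/\xi_k\asymp r$, it follows that

$$\varphi_{K+1}\asymp\delta r/\theta,\qquad-\varphi_{K+2}\asymp\delta r/\theta .\tag{6.7}$$

Now (6.4) gives (6.1) up to $k=K+3$. Equations (6.5) prescribe the sum and product of the last two ratios, within $O(\delta)$ of those of the distinct numbers $\frac12$ and $\frac23$. They therefore have a solution $(\frac12,\frac23)+O(\delta)$. This solution restores $b_{K+5}=-4r^2$ and $\xi_{K+5}=4r$ exactly. Also $\kappa_{K+5}=(1+O(\delta^2))\,r/(\delta\theta)$, so (a) is reproduced.

Throughout the period $m_k=r\bar m_k+O(\delta r)$. Hence $\det B_{k+1}>0$, and $B_{k+1}$ is positive definite. Since $g_k's_k=\kappa_kb_k\xi_k$, we obtain (6.2).

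*The variance.* At the two turns, $\bar p_k\asymp rM$, and $\bar p_k/\pi_k=o(1)$ by (c). From (6.7) and (4.2),

$$\bar\pi_k\varphi_k^2/\bar p_k\asymp X\delta\beta,\qquad t_{K+1}\asymp X\theta/M,\qquad-t_{K+2}\asymp X\theta/M .\tag{6.8}$$

At the other steps $t_k=0$. At every step, (4.1) now gives

$$\big(1+(1-O(\delta))\beta_k\big)\pi_k+\tfrac12w_k\ \le\ \pi_{k+1}\ \le\ (1+\beta_k)(\pi_k+w_k).\tag{6.9}$$

Since $\beta_kw_k=r_k^2$, the left side is at least $\pi_k+r_k\sqrt{\pi_k}\ge(\sqrt{\pi_k}+r_k/3)^2$. This reproduces (c).

*The estimate.* By (d) and (6.7), passing from frame $k-1$ to frame $k$ changes each entry of $\hat G_k$ by $O(\delta r)$. Let $\nu_k$ be the second coordinate of $z_k/\xi_k-\hat G_ke_k$ in frame $k$. Then

$$\nu_k=(m_k-m_{k-1})-(u_k-m_{k-1})+O(\delta r),\qquad u_{k+1}-m_k=(\omega_k-1)\nu_k .$$

The differences $\bar m_i-\bar m_{i-1}$ are $3,8,-6,-3,-2$, and $0\le\omega_k-1\le\frac12$. Thus $|\nu_k|\le18r$, which reproduces the last part of (d). In succession we also obtain

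$$\nu_K\le13r,\qquad\nu_{K+1}\ge r,\qquad\nu_{K+2}\le-5r .\tag{6.10}$$

So $t_k$ and $\nu_k$ have the same sign at both turns. By (6.6), $\delta r=O(\sqrt\delta)X\theta\beta$. At each turn, therefore,

$$\theta_{k+1}-\theta_k=\omega_kt_k\nu_k+O(\delta r)\asymp X\theta\beta .\tag{6.11}$$

At the other steps $\theta_k$ and $v_k$ do not change.

Next, $\mu_k=o(r)$ and $y_{k+1}=\omega_k\mu_k+(1-\omega_k)(y_k+O(\delta r))$. Hence $|y_{k+1}|\le\sqrt\delta\,r$. At a turn,

$$|v_{k+1}-v_k|=O(\delta r)+O(|t_k|\sqrt\delta\,r)=O(\sqrt\delta)X\theta\beta ,$$

which is smaller than the increment (6.11). This reproduces (d).

*The ratio $X$.* By (6.9), (6.11) and (c), the change of $\log X$ over a period lies between

$$\beta(c_1-C_1X)\qquad\text{and}\qquad\beta(C_1-c_1X),$$

where $0<c_1\le C_1$ depend only on $\sigma$ and $h$. Take $\Lambda=2C_1/c_1$. The change is $o(1)$. It is nonnegative when $X\le2/\Lambda$ and nonpositive when $X\ge\Lambda/2$. Hence (b) is reproduced.

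Finally, $\theta_k^2\ge c\delta\pi_k$ and $\ell_k\ge kr$. So (c) and (6.9) give (6.3). □

We shall use Whitney's extension theorem in the following form (STEIN [10, Chapter VI]). Suppose that quadratic polynomials $T_x$ are given on a closed set $S\subset\mathbb R^2$, and that

$$|D^iT_x(x)|\le A,\qquad|D^i(T_x-T_y)(x)|\le A|x-y|^{3-i}\qquad(x,y\in S;\ i=0,1,2).$$

Then some $C^2$ function $F$ has Taylor polynomial $T_x$ at each $x\in S$. The quantities $|F|$, $|\nabla F|$, $\|D^2F\|$ and the Lipschitz constant of $D^2F$ are at most an absolute multiple of $A$. The extension is $C^\infty$ off $S$ and equals $T_x$ near an isolated point $x\in S$.

**Theorem 6.2.** *Fix $\sigma>0$ and $h\ge0$, and consider the direct form.*

*(i) It gives $\inf_k|g_k|=0$ for every dimension, every $f\in\mathcal F$ and every symmetric $\hat G_0$ with $\|\hat G_0-G(x_0)\|\le\sigma$ if and only if $h\ge1/2$.*

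*(ii) There is $c>0$ such that, for every sufficiently small $\varepsilon$, some $f\in\mathcal F$ has $|g_k|>\varepsilon$ for all $k\le\exp(c\varepsilon^{-3/2})$.*

*In the counterexamples for (i) and in (ii), $f\in C^\infty(\mathbb R^2)$ and $\hat G_0=G(x_0)$. Throughout the stated runs $B_k$ is positive definite, and every step is full and achieves exactly the predicted decrease. The iterates in the counterexamples for (i) are unbounded.*

*Proof.* Sufficiency in (i) is Proposition 2. For the remaining assertions take the sequences of Lemma 6.1, with $x_0=0$.

*Separation of the iterates.* By (6.2) and (6.3), $k|\varphi_k|=O(\sqrt\delta)$. Thus for $j<k$,

$$\sum_{i=j}^{k-1}|e_i-e_k|\le\sum_{l=j+1}^k(l-j)|\varphi_l|=O(\sqrt\delta)(k-j).$$

With (6.1) this gives

$$x_k-x_j=r\Big(\sum_{i=j}^{k-1}\bar\xi_i\Big)e_k+O(\sqrt\delta)\,r(k-j).$$

The partial sums of $\bar\xi_i$ begin $0,4,1,3,5$ and increase by $7$ in each period. They are all distinct, so the sum in parentheses has modulus $\asymp k-j$. For small $\delta$, therefore,

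$$|x_k-x_j|\asymp r|k-j| .\tag{6.12}$$

*Function values.* Put $f_0=0$ and $f_{k+1}=f_k+\frac12g_k's_k$. The actual decrease then equals the predicted decrease.

Suppose that $h<1/2$, and let $\bar h=\max\{h,\frac14\}$. Comparison with an integral gives

$$\sum_{j<k}\beta_j\ge\bar h^{-1}\log(1+\bar h\ell_k).$$

Choose $\delta$ so small that $\gamma=(1-C\delta)/(2\bar h)>1$. From now on $\delta$ is fixed, and constants may depend on it. By (6.2) and (6.3),

$$0<f_k-f_{k+1}\le Cr^4(1+kr)^{-\gamma}.$$

So the whole sequence $f_k$ is bounded. For (i), let $S$ consist of all the iterates.

For any $h$, the same estimate holds with $\gamma=1$. Hence $|f_k|\le Cr^4+Cr^3\log(1+kr)$, which is bounded independently of $r$ for $k\le N:=\lceil\exp(r^{-3})\rceil+1$. For (ii), let $S=\{x_0,\dots,x_N\}$.

*Interpolation.* At $x_k\in S$ prescribe the value $f_k$, the gradient $g_k$ and the Hessian

$$\Gamma_0=\hat G_0,\qquad\Gamma_k=\theta_0\max\{1-kr,0\}\,e_k^\perp(e_k^\perp)'\quad(k\ge1).$$

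The second formula also holds at $k=0$ up to $O(r)$.

Let $j\ne k$ and $d=|x_k-x_j|$. By (6.12), $d\ge cr$. Since $\varphi_l=O(r)$, any two frames with indices between $j$ and $k$ differ by $O(d)$. In particular $|(e_j^\perp)'(x_k-x_j)|\le Cd^2$. It follows that

$$\|\Gamma_k-\Gamma_j\|\le Cd,\qquad|\Gamma_j(x_k-x_j)|\le Cd^2,$$

$$|g_j|+|g_k|\le Cr^2\le Cd^2,\qquad|f_k-f_j|\le Cr^4|k-j|\le Cd^3 .$$

Whitney's conditions thus hold with $A$ independent of $r$. The set $S$ is closed and discrete, so the extension $F$ is $C^\infty$.

Choose $c_0>0$, independent of $r$, such that $f=c_0F\in\mathcal F$. Start the algorithm from the exact Hessian $c_0\hat G_0$. If $5r\le\Delta_0$, it takes and accepts exactly the constructed steps. By (6.1), its gradients at the points of $S$ have norm greater than $3c_0r^2$.

For $h<1/2$ this proves necessity in (i). Choosing $r$ so that $\varepsilon=3c_0r^2$ proves (ii). □

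For the original filter, $h=0$, inequality (6.3) gives

$$\|\hat G_k-G(x_k)\|\ge c\,e^{(1-C\delta)\ell_k/2}-1$$

along the constructed orbit. So Lemma 5.2 of [7] does not extend to paths of infinite length. Proposition 1 and (2.1) bound the same error by $Ce^{\ell_k/2}$, and since $\delta$ can be arbitrarily small, the exponent $1/2$ is sharp.

For $h>1/2$, the worst-case number of steps lies between $\exp(c\varepsilon^{-3/2})$ and $\exp(C\varepsilon^{-2})$. We have not closed this gap. The exponent $3/2$ is exact for runs whose steps have length $O(\sqrt\varepsilon)$, as ours do, because the proof of Proposition 2 then holds with $R_k=C(1+k\sqrt\varepsilon)$.
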